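# Attention Without Scores, or FlashAttention Is Not Always Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

FlashAttention evaluates attention on $N$ tokens of head dimension $d$ with $O(N^2d^2/M)$ transfers between a cache of $M$ words and slow memory. Saha and Ye proved a lower bound of $\Omega(\min(N^2d^2/M,\,N^2))$, even when fast matrix multiplication is allowed. Their bound assumes that every entry of $QK^T$ is formed in cache at some point. *Does it hold for all algorithms?*

We show that it does not. For every $\gamma>0$ there is an $\varepsilon>0$ such that attention can be computed exactly with $O(N^2/d^{\varepsilon})$ I/O operations, provided $M\ge d^{\gamma}$ and $N$ is at least a sufficiently large power of $d$. The algorithm is deterministic, uses the same operations as ordinary softmax, and works for all real inputs. A second, randomized algorithm achieves the same bound with $O(\log N)$-bit words and inverse-polynomial error, allowing polynomially large entries.

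For long sequences, FlashAttention is therefore suboptimal by a polynomial factor in $d$ at $M=d^2$, and up to $M=d^{2+\Omega(1)}$. With a small cache, attention needs polynomially less I/O than either of the matrix products that define it. Our approach is to secret-share the scores among several cheap passes over memory and to evaluate the softmax on the shares.

## 1 Introduction

Given $Q,K,V\in\mathbb R^{N\times d}$, attention returns $\mathrm{softmax}(QK^T)V$. We call the entries of $QK^T$ the *scores*. FlashAttention [DFE+22] showed that the scores need not be written to slow memory. It forms them one tile at a time in a cache of size $M$, at a cost of $O(N^2d^2/M)$ I/Os. Its authors asked for a lower bound in terms of $M$.

Saha and Ye [SY24] answered this question for a broad class of algorithms. With standard matrix multiplication, the I/O complexity is $\Theta(\min(N^2d/\sqrt M,\,N^2d^2/M))$. With any matrix multiplication algorithm, and words modeled as elements of a large finite field, it is

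$$\Omega\left(\min\left(\frac{N^2d^2}{M},\,N^2\right)\right). \tag{1}$$

They concluded that FlashAttention is optimal for $M\ge d^2$, and that attention is equivalent to rectangular matrix multiplication for $M\le d^2$.

The bound (1) requires that the algorithm form every score in cache. This looks like a harmless requirement, since each score has to pass through an exponential. We show that it cannot be removed. Attention can be computed exactly without forming the scores, and for general algorithms both conclusions fail.

### 1.1 Related Work

The study of I/O lower bounds goes back to Hong and Kung [HK81]. The bounds of [SY24] have been extended to the backward pass [LLS+24], to second derivatives [GCL26], and to cache-oblivious algorithms [BCCG27]. All of these concern algorithms that form the scores. Papp, Sobczyk and Zouzias [PSZ26] obtain much smaller I/O for *approximate* attention with *small entries*, using the polynomial method of Alman and Song [AS23]. We know of no earlier algorithm that beats (1) for exact attention.

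Our starting point is an identity of Schönhage [Sch81], which Coppersmith [Cop82] used to multiply thin matrices in nearly quadratic time. Alman and Vassilevska Williams [AV26] recently used it to preprocess a thin product in $o(N^2)$ time so that single entries can be queried quickly; see also [KL26]. We take from [AV26] the idea of dividing the terms of a tensor power into a few that are evaluated on demand and others that are precomputed. That idea alone cannot beat (1), since answering a query forms a score.

We also use replicated secret sharing [ISN87], its conversion to Shamir sharing [Sha79, CDI05], and the evaluation of polynomials on Shamir shares [BGW88]. Our Lemma 4.2 is a real-valued relative of the number-on-the-forehead protocols of [Gro94, BGKL03]. Its proof uses aggregation and cancellation in the style of Pan [Pan78]. Interpolating on a window of width about $\sqrt n$, as we do in Lemma 5.2, is a standard device for probabilistic polynomials [AW15]. We prove everything we need from these works.

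### 1.2 Our Contributions

Our main result is an exact algorithm that uses polynomially less than one I/O per score, even when the cache cannot hold a single row of $Q$.

**Theorem 4.1.** *For every $\gamma>0$ there are $\varepsilon,C>0$ such that the following holds for all sufficiently large $d$, all $N\ge d^C$ and all $M\ge d^\gamma$. Attention on arbitrary real inputs can be computed exactly with $O(N^2/d^\varepsilon)$ I/Os and $O(N^2d^\gamma)$ operations. The algorithm is a straight-line program using $+,-,\times,\exp$ and $Nd$ final divisions.*

Take $\gamma=1$. For all $d\le M\le d^{2+\varepsilon/2}$, our bound is smaller than (1) by a factor of $\Omega(d^{\varepsilon/2})$. At $M=d^2$, for instance, FlashAttention uses $\Theta(N^2)$ I/Os and we use $O(N^2/M^{\varepsilon/2})$. The theorem extends to the backward pass and to causal attention (Corollary 4.4).

The exact algorithm relies on cancellation between large numbers. However, the improvement does not depend on infinite precision.

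**Theorem 5.1.** *For every $\gamma>0$ there are $\varepsilon,C>0$ such that the following holds for all sufficiently large $d$, all $N\ge d^C$, all $M\ge d^\gamma$, and all word sizes $w$ with $\log N\le w\le d^\varepsilon$. Let the entries of $Q,K,V$ be multiples of $2^{-w}$ of absolute value at most $2^w$. A randomized algorithm computes attention to additive error $2^{-w}$, with probability at least $1-2^{-w}$, using $O(N^2/d^\varepsilon)$ I/Os and $O(N^2d^\gamma)$ word operations.*

Saha and Ye left open the small-cache complexity of the two matrix products in attention. In our range of parameters it is $\Theta(N^2)$ (Corollary 3.4). Attention is thus polynomially cheaper than either product.

Both algorithms rest on one construction (Theorem 3.1). We write $QK^T$ as a sum of matrices, called *shares*, and make $k$ passes over the $N^2$ positions. At each position a pass can compute most of the shares, and each share is hidden from only a constant number of passes. Since no pass has to determine the scores, the argument behind (1) does not apply. In fact, all passes together cost only $O(N^2/d^\varepsilon)$ I/Os.

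The passes must then evaluate a nonlinear function of the scores while exchanging much less than one word per score. Section 4 does this for sums of exponentials over the reals. Section 5 does it for arbitrary functions of a finite-precision score.

These results are asymptotic. Our proofs give an extremely small $\varepsilon$ and an extremely large $C$, and we do not improve on FlashAttention for caches much larger than $d^{2+\varepsilon}$.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $X[i,j]$ for an entry of a matrix $X$. Logarithms are base two unless written $\ln$. Hidden constants, including those in exponents, may depend on $\gamma$. It suffices to prove our results for $\gamma<1$.

### 2.1 The Attention Mechanism

Let $A=\exp(QK^T)$, taken entrywise. Attention is the matrix $AV$ with each row divided by the corresponding entry of $A\mathbf 1$. Up to $O(Nd)$ further I/Os, it is enough to compute $A\,[V\mid\mathbf 1]$.

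### 2.2 The Memory Hierarchy

Operations act on a cache of $M$ words. One I/O moves one word between the cache and an unbounded memory. In Section 4 a word is a real number, and in Section 5 it has $w$ bits. As in the pebble game of [HK81], the schedule of instructions and addresses is fixed in advance from the parameters and is not charged.

Our programs are sequences of *stages*. A stage reads some words, computes in cache, and writes some words to fresh addresses. A program has *width* $\mu$ if the inputs, outputs and workspace of each stage fit in $\mu$ words. By making each operation a stage, any $T$ operations can be performed with $O(T)$ I/Os and constant width.

### 2.3 Differentiation

We need an I/O version of the theorem of Baur and Strassen [BS83].

**Lemma 2.1.** *Suppose a program of width $\mu$ computes a number $F$ with $I$ I/Os and $T$ operations. Let $G$ be a set of its inputs. Suppose all values depending on $G$ are produced by a fixed sequence of operations $+,-,\times,/,\exp$ over $\mathbb R$, or $+,-,\times$ over a finite field. Then all derivatives $\partial F/\partial G$ can be computed with width $O(\mu)$, $O(I+|G|)$ I/Os and $O(\mu(T+I)+|G|)$ operations.*

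Over a finite field, derivatives are formal.

*Proof.* Run the program and keep everything it writes. Treat values that do not depend on $G$ as constants. For every other stored value $x$, keep an accumulator $\bar x$ in memory. Initially $\bar F=1$ and all other accumulators are zero.

Visit the stages in reverse order. For each stage, read its inputs $x_a$ and the accumulators $\bar y_b$ of its outputs. For each $a$ in turn, rerun the stage while carrying with every value its derivative with respect to $x_a$. This multiplies the workspace by a constant. Then add $\sum_b\bar y_b\,\partial y_b/\partial x_a$ to $\bar x_a$.

By the chain rule, the accumulators of $G$ end with the required derivatives. Each stage is rerun at most $\mu$ times, and its I/O grows by a constant factor. ∎

## 3 Sharing the Scores

There are $k$ passes, indexed by $s\in[k]$. Shares are indexed by *labels* $H\in[k]^h$. We write $s\in H$ if $s$ is a coordinate of $H$. The label lists the passes from which the share may be hidden.

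**Theorem 3.1.** *For every $\gamma\in(0,1)$ there are an integer $h$ and constants $\varepsilon,C>0$ such that the following holds for all sufficiently large $d$, all $N\ge d^C$ and all $k\le d^\varepsilon$. There are bilinear maps $S^H$ with integer coefficients such that, for $N\times d$ matrices over any commutative ring,*

$$QK^T=\sum_{H\in[k]^h}S^H(Q,K).$$

*Each pass has a fixed partition of $[N]^2$ into tiles. Each tile has a nonempty list of ring elements, called its record, with these properties.*

1. *A tile has at most $d^\gamma$ positions, and a record has length at most $d^\gamma$.*
2. *The records of all passes have total length $O(N^2/d^\varepsilon)$. They can be computed from $Q,K$ with $O(N^2/d^\varepsilon)$ ring operations.*
3. *Suppose $(i,j)$ lies in a tile of pass $s$, and $s\notin H$. Then $S^H[i,j]$ can be computed from the record of that tile with $O(d^\gamma)$ ring operations and constant extra space.*

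**High Level Overview.** We begin with a fixed-size matrix product in which each entry is the sum of one private product and nine products from a small common pool. In its $m$-th tensor power, a term uses the pool at some set $T\subseteq[m]$ of levels.

Each score has few terms with small $T$, so we evaluate those in cache. Terms with large $T$ are used by many scores, so we precompute them. To save I/O, the scores that reuse a precomputed value must lie in the same tile. A tile of pass $s$ can span only a small set $J_s$ of levels, so this works only if $T$ meets $J_s$ substantially. We let pass $s$ skip the remaining terms. If the sets $J_s$ are random, no term is skipped by more than a constant number of passes.

### 3.1 A Base Identity

The following identity comes from the part of the $L$-th power of Schönhage's identity that has a single inner-product factor. We verify it directly.

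**Lemma 3.2.** *Let $L$ be a perfect square, $n=\sqrt L\cdot3^{L-1}$, $P=[n]^2$ and $\rho=L/9$. There are a set $W$ of size $|P|/\rho$ and integer linear forms $f_\sigma,g_\sigma$, for $\sigma\in P\sqcup W$, such that for all $n\times4$ matrices $X,Y$ and all $a\in P$,*

$$(XY^T)[a]=\sum_{\sigma\in\Gamma(a)}f_\sigma(X)\,g_\sigma(Y).$$

*Here $\Gamma(a)$ consists of $a$ and nine elements of $W$.*

*Proof.* Cut each of $X$ and $Y$ into $\sqrt L$ blocks of $3^{L-1}$ rows. List the $L$ pairs of blocks as $(X_p,Y_p)$, for $p\in[L]$. For $i\in[3]^L$, let $i_{-p}$ be $i$ with coordinate $p$ deleted. We use these strings to index the rows of $X_p$ and $Y_p$. A position $a\in P$ is then a triple $(p,i_{-p},j_{-p})$.

View each row of $X$ as a $2\times2$ array. Extend it to a $3\times3$ array $x$ by requiring

$$x(\alpha,3)=0\ \text{ for all }\alpha,\qquad \sum_\alpha x(\alpha,\beta)=0\ \text{ for all }\beta.$$

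Extend each row of $Y$ to a $3\times3$ array $y$ by requiring

$$y(3,\beta)=0\ \text{ for all }\beta,\qquad \sum_\beta y(\alpha,\beta)=0\ \text{ for all }\alpha.$$

The inner product of the two rows equals $\sum_{\alpha,\beta}x(\alpha,\beta)y(\alpha,\beta)$.

Let $W=[3]^L\times[3]^L$, which has size $9^L=|P|/\rho$. For $(i,j)\in W$, use the extended rows to define

$$f_{(i,j)}=\sum_{p}X_p[i_{-p}](i_p,j_p),\qquad g_{(i,j)}=\sum_pY_p[j_{-p}](i_p,j_p).$$

Fix $a=(p,i_{-p},j_{-p})$, and let $x,y$ be its two extended rows. The nine choices of $(i_p,j_p)=(\alpha,\beta)$ give the nine elements of $\Gamma(a)\cap W$. The summands of $f_{(i,j)}$ other than the $p$-th do not depend on $\beta$. Those of $g_{(i,j)}$ do not depend on $\alpha$. Hence

$$f_{(i,j)}=x(\alpha,\beta)+\xi(\alpha),\qquad g_{(i,j)}=y(\alpha,\beta)+\eta(\beta)$$

for some linear forms $\xi(\alpha)$ and $\eta(\beta)$. The zero-sum conditions eliminate the mixed products, so

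$$\sum_{\alpha,\beta}f_{(i,j)}g_{(i,j)}=(XY^T)[a]+\Big(\sum_\alpha\xi(\alpha)\Big)\Big(\sum_\beta\eta(\beta)\Big).$$

Take $f_a=-\sum_\alpha\xi(\alpha)$ and $g_a=\sum_\beta\eta(\beta)$. ∎

### 3.2 Defining the Shares

By padding with zeros, assume $d=4^m$. The estimates below leave room for this factor of four. We choose constants in the following order.

- Choose $\theta\in(0,1/2)$ with $(9e/\theta)^\theta\le2^{\gamma/4}$.
- Choose a perfect square $L$ with $\theta\ln\rho\ge150/\gamma$, where $\rho=L/9$.
- Set $\delta=\gamma/(8L)$, $h=\lceil16/(\delta\theta)\rceil$ and $\varepsilon=\delta/(h+3)$.

Let $\ell=\lfloor2\delta m\rfloor$ and $\tau=\delta\theta m/2$. We have $4^\ell\le e^{3\delta m}$ and $m/\rho=72\delta m/\gamma$, which gives

$$\rho^\tau\ge e^{75\delta m/\gamma}\ge4^\ell(1+1/\rho)^m. \tag{2}$$

Since $2^\ell\ge d^\delta/2$ and $k\le d^\varepsilon$, we also have

$$m\,k^{h+1}/2^\ell=O(d^{-\varepsilon}). \tag{3}$$

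**Lemma 3.3.** *For large $m$, there are sets $J_1,\dots,J_k\subseteq[m]$ of size $\ell$ with the following property. For each $T\subseteq[m]$ with $|T|>\theta m$, fewer than $h$ indices $s$ satisfy $|T\cap J_s|<\tau$.*

*Proof.* Put each element in each $J_s$ independently with probability $\delta$. Since $\varepsilon\le\delta^2\theta/16$, we have $k\le e^{\delta\theta m/16}$. For fixed $T$ and $s$, the Chernoff bound gives $\Pr[|T\cap J_s|<\tau]\le e^{-\delta\theta m/8}$. The probability that some $T$ has $h$ such indices is therefore at most

$$2^m\big(ke^{-\delta\theta m/8}\big)^h\le(2/e)^m.$$

The probability that some $|J_s|$ exceeds $2\delta m$ is at most $ke^{-\delta m/3}=o(1)$. Fix an outcome avoiding both events, and enlarge each set to size $\ell$. ∎

Cut $Q$ and $K$ into blocks of $n^m$ rows, and consider one pair of blocks $X,Y$. Positions of $XY^T$ are strings $a\in P^m$. A *term* is a string $\pi\in(P\sqcup W)^m$. Define

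$$f_\pi=\bigotimes_tf_{\pi_t},\qquad g_\pi=\bigotimes_tg_{\pi_t},\qquad\Gamma(a)=\prod_t\Gamma(a_t).$$

Taking the tensor product of $m$ identities from Lemma 3.2 gives

$$(XY^T)[a]=\sum_{\pi\in\Gamma(a)}f_\pi(X)\,g_\pi(Y). \tag{4}$$

Let $T(\pi)=\{t:\pi_t\in W\}$. Call $\pi$ *light* if $|T(\pi)|\le\theta m$, and *heavy* otherwise. The number of light terms in each $\Gamma(a)$ is

$$\Delta=\sum_{t\le\theta m}\binom mt9^t\le(9e/\theta)^{\theta m}\le d^{\gamma/8}.$$

Give every light term the label $(1,\dots,1)$. Give every heavy term $\pi$ a label that contains all $s$ with $|T(\pi)\cap J_s|<\tau$. Such a label exists by Lemma 3.3.

On each pair of blocks, define $S^H$ by restricting the sum (4) to the terms with label $H$. These maps are bilinear and sum to $QK^T$.

### 3.3 Tiles and Records

*Proof of Theorem 3.1.* Let $\beta=2^\ell\Delta$, and pad $N$ to a multiple of $\beta n^m$. For large $C$ this at most doubles $N$.

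**Encodings.** Compute $f_\pi(X)$ and $g_\pi(Y)$ for every term $\pi$, every block $X$ of $Q$, and every block $Y$ of $K$. Direct evaluation takes $N\cdot d^{O(1)}$ operations. This is $O(N^2/d^\varepsilon)$ for large $C$.

**Tables.** Fix a pair of blocks $X,Y$, a pass $s$, and a label $H$ with $s\notin H$. Write $J=J_s$ and $\bar J=[m]\setminus J$. Let $\Omega$ be the set of strings in $(P\sqcup W)^J$ that have at least $\tau$ symbols from $W$. Counting by the locations of these symbols gives $|\Omega|\le2^\ell\rho^{-\tau}|P|^\ell$. By (2),

$$|\Omega|\le\frac{|P|^\ell}{2^\ell},\qquad\big|\Omega\times(P\sqcup W)^{\bar J}\big|\le\frac{|P|^m}{2^\ell}. \tag{5}$$

Form an array indexed by $\pi\in\Omega\times(P\sqcup W)^{\bar J}$. Its entry is $f_\pi(X)g_\pi(Y)$ if $\pi$ is heavy with label $H$, and zero otherwise. Because $s\notin H$, every heavy term with label $H$ occurs in this array.

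Now process the levels $t\in\bar J$ one at a time. At level $t$, replace the index set $P\sqcup W$ by $P$. The new entry at $a_t\in P$ is the sum of the ten old entries at $\sigma\in\Gamma(a_t)$, with all other indices unchanged. The array never grows, so by (5) this takes $O(m|P|^m/2^\ell)$ operations.

The result is a table $E^{s,H}$ indexed by $\Omega\times P^{\bar J}$. By construction, the heavy part of $S^H[a]$ equals

$$\sum_{\omega\in\Omega\,\cap\,\prod_{t\in J}\Gamma(a_t)}E^{s,H}[\omega,a_{\bar J}]. \tag{6}$$

There are $N^2/|P|^m$ pairs of blocks and at most $k^{h+1}$ pairs $(s,H)$. By (3), all tables together take $O(N^2/d^\varepsilon)$ operations.

**Tiles.** Arrange the blocks of $Q$ in groups of $\beta$, and do the same for $K$. A tile of pass $s$ is specified by a group from $Q$, a group from $K$, and a string $a_{\bar J}\in P^{\bar J}$. It contains all positions extending $a_{\bar J}$ in the $\beta^2$ pairs of blocks. Since $4|P|\le16^L$, its size is

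$$b=|P|^\ell\beta^2=(4|P|)^\ell\Delta^2\le d^{\gamma/2}\cdot d^{\gamma/4}.$$

**Records.** The record of a tile has two parts.

- It contains $E^{s,H}[\omega,a_{\bar J}]$ for all $\omega\in\Omega$, all $H$ with $s\notin H$, and all $\beta^2$ pairs of blocks. By (5), there are at most $k^hb/2^\ell$ such values.
- For each $a$ extending $a_{\bar J}$ and each light $\pi\in\Gamma(a)$, it contains the $\beta$ values $f_\pi(X)$ and the $\beta$ values $g_\pi(Y)$. There are $2|P|^\ell\Delta\beta=2b/2^\ell$ such values.

A record therefore has length at most $3k^hb/2^\ell$, which is at most $b$ for large $d$. This proves property 1. Each pass has $N^2/b$ tiles, so (3) gives property 2.

For property 3, evaluate (6) from the first part of the record. If $H=(1,\dots,1)$, add the $\Delta$ light products using the second part. Each element of the record is used at most once. ∎

### 3.4 Rectangular Matrix Multiplication

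**Corollary 3.4.** *For every $\gamma>0$ there is a $C$ such that, for large $d$, $N\ge d^C$ and $M\ge d^\gamma$, the I/O complexity of multiplying an $N\times d$ matrix by a $d\times N$ matrix is $\Theta(N^2)$. The same holds for multiplying an $N\times N$ matrix by an $N\times d$ matrix.*

*Proof.* In each case the input or the output has $N^2$ entries, which gives the lower bound.

For the first upper bound, apply Theorem 3.1 with $\gamma/2$ and $k=h+1$. Every label omits some pass, and that pass writes the corresponding share to memory. There are a constant number of shares, so writing and adding them takes $O(N^2)$ I/Os.

For the second, use the first algorithm to compute $\sum_{i,j}A[i,j]\,(GV^T)[i,j]$. Its gradient with respect to $G$ is $AV$, so Lemma 2.1 applies. ∎

## 4 I/O Complexity of Exact Attention

**Theorem 4.1 (restated).** *For every $\gamma>0$ there are $\varepsilon,C>0$ such that, for large $d$, $N\ge d^C$ and $M\ge d^\gamma$, a straight-line program using $+,-,\times,\exp$ and $Nd$ final divisions computes attention exactly with $O(N^2/d^\varepsilon)$ I/Os and $O(N^2d^\gamma)$ operations.*

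The exponential of a score is the product of the exponentials of its shares, and no pass is given all the factors. We show that the passes can still compute the *sum* of $B$ such products while writing far fewer than $B$ numbers.

### 4.1 Summing Products with Little Communication

Consider variables $y_{\alpha,H}$, indexed by a *row* $\alpha$ and a label $H\in[k]^h$. A polynomial is *local* to pass $s$ if it involves only variables with $s\notin H$. A *formula* is a binary tree with gates $+,-,\times$ whose leaves are polynomials.

**Lemma 4.2.** *For every $h$ there are positive integers $c_1,c_2$ such that the following holds. Let $t\ge2$ be an integer, $B=c_1t^{c_2}$ and $k\ge64h\ln B$. Then*

$$\sum_{\alpha=1}^B\ \prod_{H\in[k]^h}y_{\alpha,H}$$

*is computed by a formula with at most $B/t$ leaves. Each leaf is local to some pass and can be evaluated with $O(Bk^h)$ operations.*

*Proof.* A *box* is a set $\Lambda=\Lambda_1\times\dots\times\Lambda_h\subseteq[k]^h$. The *instance* on $\Lambda$ with $B$ rows is the polynomial $\sum_{\alpha\le B}\prod_{H\in\Lambda}y_{\alpha,H}$. Define the *height* of $\Lambda$ to be

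$$\sum_{v=1}^h\min\big\{z\in\mathbb Z_{\ge0}:(15/16)^z|\Lambda_v|<k/h\big\}.$$

The height of $[k]^h$ is a constant $R$ depending only on $h$. Define

$$B_0(t)=t,\qquad B_r(t)=q\cdot B_{r-1}(2tq),\quad\text{where }q=B_{r-1}(4t).$$

Each $B_r$ is a monomial in $t$ with a positive integer coefficient, and $B_r(t)\ge t$. We prove the following claim by induction on $r$. The lemma uses the case $r=R$.

*Claim.* If $t\ge2$, $\Lambda$ has height at most $r$, $B=B_r(t)$ and $k\ge64h\ln B$, then the instance on $\Lambda$ with $B$ rows has a formula with at most $B/t$ local leaves.

If the height is zero, then $\sum_v|\Lambda_v|<k$. Some pass lies outside every $\Lambda_v$, so the whole instance is a single local leaf.

Otherwise, choose $v$ with $\lambda=|\Lambda_v|\ge k/h$. Note that $\lambda\ge64\ln B\ge16$. Fix disjoint sets $U,U'\subseteq\Lambda_v$ of size $\lceil\lambda/16\rceil$. We need sets $C_1,\dots,C_q$ satisfying

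$$U\subseteq C_\alpha\subseteq\Lambda_v\setminus U',\qquad|C_{\alpha'}\setminus C_\alpha|\ge\lambda/16\quad\text{for all }\alpha\ne\alpha'.$$

To find them, put each element of $\Lambda_v\setminus(U\cup U')$ in each $C_\alpha$ independently with probability $1/2$. There are at least $3\lambda/4$ such elements, so each difference has expected size at least $3\lambda/16$. By Hoeffding's inequality, a given ordered pair fails with probability at most $e^{-\lambda/32}\le B^{-2}$. There are fewer than $B^2$ pairs, so the sets exist.

Divide the rows into $B/q$ groups of size $q$. Within a group, number the rows by $\alpha\in[q]$ and split each product in two:

$$u_\alpha=\prod_{H\in\Lambda:\,H_v\in C_\alpha}y_{\alpha,H},\qquad u'_\alpha=\prod_{H\in\Lambda:\,H_v\notin C_\alpha}y_{\alpha,H}.$$

The contribution of the group is

$$\sum_\alpha u_\alpha u'_\alpha=\Big(\sum_\alpha u_\alpha\Big)\Big(\sum_\alpha u'_\alpha\Big)-\sum_{\alpha\ne\alpha'}u_\alpha u'_{\alpha'}. \tag{7}$$

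We sum (7) over the groups and express the right side through smaller instances.

- In each group, $\sum_\alpha u_\alpha$ is an instance with $q$ rows in which $\Lambda_v$ is replaced by $\Lambda_v\setminus U'$. Likewise, $\sum_\alpha u'_\alpha$ is an instance with $\Lambda_v\setminus U$.
- For each fixed pair $\alpha\ne\alpha'$, the sum of $u_\alpha u'_{\alpha'}$ over all groups is an instance with $B/q$ rows. Here $\Lambda_v$ is replaced by $\Lambda_v\setminus(C_{\alpha'}\setminus C_\alpha)$.

In these instances, a variable with label $H$ stands for $1$, for an old variable with label $H$, or for a product of two such variables. These substitutions preserve locality.

Every new box has height at most $r-1$. Apply the induction hypothesis with parameter $4t$ to the first kind of instance, and with parameter $2tq$ to the second. The total number of leaves is at most

$$\frac{2B}q\cdot\frac q{4t}+q^2\cdot\frac{B/q}{2tq}=\frac Bt.$$

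This proves the claim.

Finally, distinct rows of a new instance use disjoint sets of old rows. Each leaf is therefore a sum of at most $B$ products, in which each original variable appears at most once overall. This gives the operation count. ∎

### 4.2 The Algorithm

We first compute a single number, and then obtain attention by differentiating it.

**Lemma 4.3.** *For every $\gamma\in(0,1)$ there are $\varepsilon',C'>0$ such that the following holds for large $d$ and $N\ge d^{C'}$. For $X,Y\in\mathbb R^{N\times d}$, the number*

$$F(X,Y)=\sum_{i,j}\exp\big((XY^T)[i,j]\big)$$

*can be computed using $+,-,\times,\exp$ with width $O(d^{2\gamma})$, $O(N^2/d^{\varepsilon'})$ I/Os and $O(N^2d^{2\gamma})$ operations.*

Take $h,\varepsilon,C$ from Theorem 3.1 and set $C'=C+1$. Let $t$ be the largest integer with $B=c_1t^{c_2}\le d^\gamma$, so that $t=\Theta(d^{\gamma/c_2})$. Let $k=\lceil64h\ln B\rceil=O(\log d)$. Let $\Psi$ be the formula of Lemma 4.2, and assign each leaf to one pass to which it is local.

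Pad $N$ to a multiple of $B$ with zero rows. This changes $F$ by a known constant, which we subtract. Cut $X$ and $Y$ into blocks $X_1,\dots,X_B$ and $Y_1,\dots,Y_B$ of $N'=N/B\ge d^C$ rows. We apply Theorem 3.1 to every pair of blocks, with the same tiles for all pairs.

> **Algorithm 1: SharedExponentialSum$(X,Y)$**
>
> **Phase 1.** For all $r,\alpha\in[B]$, compute and store the records of $(X_r,Y_\alpha)$.
>
> **Phase 2.** For each $r\in[B]$, each pass $s$, and each tile of that pass:
> 1. Read the records of this tile for the $B$ pairs $(X_r,Y_\alpha)$.
> 2. For each $(i,j)$ in the tile, set $y_{\alpha,H}=\exp\big(S^H(X_r,Y_\alpha)[i,j]\big)$ for all $\alpha$ and all $H$ with $s\notin H$. Evaluate the leaves of $\Psi$ assigned to $s$.
> 3. Write these leaf values to memory.
>
> **Phase 3.** For each $r\in[B]$ and $(i,j)\in[N']^2$, evaluate $\Psi$ from its stored leaves. Return the sum of the results.

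*Correctness of Algorithm 1.* Step 2 is possible by property 3 of Theorem 3.1. The tiles of each pass partition $[N']^2$, so every leaf is evaluated for every triple $(r,i,j)$. For this triple, $\Psi$ has value

$$\sum_\alpha\prod_H\exp\big(S^H(X_r,Y_\alpha)[i,j]\big)=\sum_\alpha\exp\big((X_rY_\alpha^T)[i,j]\big).$$

These values sum to $F(X,Y)$. ∎

*I/O Complexity of Algorithm 1.* Phase 1 uses $B^2\cdot O(N'^2/d^\varepsilon)=O(N^2/d^\varepsilon)$ I/Os. Phase 2 reads each record once and writes at most $BN'^2\cdot B/t=N^2/t$ leaf values. Phase 3 has $O(N^2/t)$ operations. We may therefore take $\varepsilon'=\min(\varepsilon,\gamma/c_2)$. ∎

*Time and Space Complexity of Algorithm 1.* Phases 1 and 3 have constant width and $O(N^2)$ operations. A stage of Phase 2 holds $B$ records, at most $Bd^\gamma$ leaf values, and $O(Bk^h)$ temporary values. Its width is thus $O(d^{2\gamma})$.

For each of the $N^2/B$ triples $(r,i,j)$, the passes spend $O(Bk^{h+1}d^\gamma)$ operations on shares and $O(B^2k^h)$ on leaves. The total is $O(N^2k^{h+1}d^\gamma)=O(N^2d^{2\gamma})$. This completes the proof of Lemma 4.3. ∎

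*Proof of Theorem 4.1.* The gradient of $F$ with respect to $X$ is $\exp(XY^T)\,Y$. Consider the $N\times(2d+1)$ matrices

$$X=[Q\mid0\mid0],\qquad Y=[K\mid V\mid\mathbf 1].$$

At this point the gradient equals $A\,[K\mid V\mid\mathbf 1]$, which contains both $AV$ and $A\mathbf 1$.

Apply Lemma 4.3 in dimension $2d+1$ with parameter $\gamma/4$, and then apply Lemma 2.1. The resulting program has width $O(d^{\gamma/2})\le M$. It uses $O(N^2/d^{\varepsilon'})$ I/Os and $O(N^2d^\gamma)$ operations. Dividing by the row sums finishes the computation. ∎

**Corollary 4.4.** *After adjusting $\varepsilon$ and $C$, the I/O bound of Theorem 4.1 also holds for the backward pass and for causal attention.*

*Proof.* The backward pass asks for the gradient, with respect to $Q,K,V$, of a given linear combination of the outputs. Apply Lemma 2.1 to the program of Theorem 4.1 with parameter $\gamma/2$.

For causal attention, cut the sequence into blocks of length $\lceil d^C\rceil$, padding at the end if needed. For each pair of blocks strictly below the diagonal, compute its contribution to $A[V\mid\mathbf 1]$ as above. Handle the diagonal pairs directly with $O(Nd^{C+1})$ operations. This last cost is $O(N^2/d)$ once $N\ge d^{C+2}$. ∎

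## 5 I/O Complexity of Attention in Finite Precision

The shares can be much larger than the scores, so we can no longer afford to exponentiate them. Instead, the passes convert the shares of a score into Shamir shares of its binary digits. They do this without communicating.

**Theorem 5.1 (restated).** *For every $\gamma>0$ there are $\varepsilon,C>0$ such that the following holds for large $d$, $N\ge d^C$, $M\ge d^\gamma$ and $\log N\le w\le d^\varepsilon$. On inputs in $2^{-w}\mathbb Z\cap[-2^w,2^w]$, attention can be computed to additive error $2^{-w}$, with probability at least $1-2^{-w}$, using $O(N^2/d^\varepsilon)$ I/Os and $O(N^2d^\gamma)$ operations on $w$-bit words.*

### 5.1 Sharing the Bits of a Score

For a bit length $u$, define

$$n_0=4u,\qquad n_r=(4u^2n_{r-1})^2\quad(1\le r\le h),\qquad k=n_h.$$

Then $k=u^{O(1)}$, and every $n_r$ divides $k$. Let $p>k$ be a prime with $u^{O(1)}$ bits. For $\Lambda\subseteq[k]$, define

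$$\chi_\Lambda(z)=\prod_{s\in\Lambda}(1-z/s)\in\mathbb F_p[z].$$

This polynomial vanishes on $\Lambda$ and equals $1$ at zero.

**Lemma 5.2.** *Fix $h$ and let $u$ be large. Let $x=\sum_{H\in[k]^h}x^H$ in $\mathbb Z/2^u$, and suppose pass $s$ knows every $x^H$ with $s\notin H$. From the shares and $u^{O(1)}$ common random bits, one can define polynomials $P_0,\dots,P_{u-1}\in\mathbb F_p[z]$ of degree at most $k/(4u)$ such that:*

1. *Pass $s$ can compute all values $P_b(s)$ in time $u^{O(1)}$.*
2. *With probability at least $1-2^{-3u}$, the value $P_b(0)$ is bit $b$ of $x$ for every $b$.*

*Proof.* We add the shares along a tree of depth $h$. Random masks will make the additions computable by polynomials of low degree.

**The tree.** For each $r\in[h]$, partition $[k]$ into $n_r$ equal groups. A node of depth $r$ is a sequence $v=(\Lambda_1,\dots,\Lambda_r)$, where $\Lambda_t$ is a group of the $t$-th partition. Its children are its extensions by one more group. Pass $s$ is *active* at $v$ if $s\notin\Lambda_1\cup\dots\cup\Lambda_r$. All passes are active at the root.

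Each leaf $v$ receives an independent uniform mask $\zeta_v\in\mathbb Z/2^u$, and has value

$$x_v=\zeta_v+\sum_{H\in\Lambda_1\times\dots\times\Lambda_h}x^H.$$

Every pass active at a leaf knows its value. The value of an internal node $v$ is $\kappa_v$ plus the sum of its children's values. Here $\kappa_v=0$ except at the root, where it is minus the sum of all masks. The root therefore has value $x$.

**Concentration.** Consider an internal node $v$ of depth $r-1$. The values of its $n_r$ children are independent and uniform, because they involve disjoint sets of masks. Let $c_{v,b}$ count the children whose value has bit $b$ equal to one. Let $I_r$ be the set of integers in $[0,n_r]$ within distance $u\sqrt{n_r}$ of $n_r/2$. Hoeffding's inequality gives

$$\Pr[c_{v,b}\notin I_r]\le2e^{-2u^2}.$$

There are $u^{O(1)}$ pairs $(v,b)$. With probability at least $1-2^{-3u}$, all counts therefore lie in their windows. Call this the *good event*.

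**Interpolation.** Let $\mathrm{Add}_{v,b}$ be the polynomial over $\mathbb F_p$ in $u$ variables, of degree less than $|I_r|$ in each, that maps every $(c_0,\dots,c_{u-1})\in I_r^u$ to bit $b$ of

$$\kappa_v+\sum_{a=0}^{u-1}2^ac_a\pmod{2^u}.$$

Its total degree is at most $2u^2\sqrt{n_r}$.

This polynomial can be evaluated at any point in time $u^{O(1)}$. Its Lagrange expansion is a sum over $I_r^u$ of products of univariate factors, each product weighted by the desired bit. Sum over $c_0,c_1,\dots$ in order, grouping partial assignments by the current carry and, once it is determined, by bit $b$. There are only $O(n_r)$ such states at each step.

**The polynomials.** At a leaf $v$, let $P_{v,b}$ be the constant polynomial equal to bit $b$ of $x_v$. At an internal node $v$ with children $(v,\Lambda)$, set

$$C_{v,a}=\sum_\Lambda\chi_\Lambda\cdot P_{(v,\Lambda),a},\qquad P_{v,b}=\mathrm{Add}_{v,b}(C_{v,0},\dots,C_{v,u-1}).$$

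We check three facts by induction from the leaves.

First, a pass $s$ active at $v$ can compute $P_{v,b}(s)$. For each child $(v,\Lambda)$, either $s\in\Lambda$ and the summand vanishes at $s$, or $s$ is active at that child. The tree has $u^{O(1)}$ nodes, so the total time is $u^{O(1)}$.

Second, on the good event, $C_{v,a}(0)=c_{v,a}\in I_r$. Hence $P_{v,b}(0)$ is bit $b$ of $x_v$.

Third, the polynomials $P_{v,b}$ at depth $r$ have degree at most $k/n_r$. This holds at the leaves. If it holds at depth $r$, then the degree at depth $r-1$ is at most

$$2u^2\sqrt{n_r}\cdot\frac{2k}{n_r}=\frac{4u^2k}{\sqrt{n_r}}=\frac k{n_{r-1}}.$$

The polynomials at the root satisfy the lemma. ∎

### 5.2 Applying a Function to the Scores

Let $\Phi$ be a multilinear polynomial in $u$ variables over $\mathbb F_p$. For $x\in\mathbb Z/2^u$, write $\Phi(x)$ for its value on the bits of $x$. We apply $\Phi$ to matrices entrywise.

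**Lemma 5.3.** *Let $\gamma,h,\varepsilon,d,N$ be as in Theorem 3.1. Suppose that $u\ge\log N$, that $k=n_h\le d^\varepsilon$, and that $\Phi$ can be evaluated on $\mathbb F_p^u$ in time $u^{O(1)}$. Given $X,Y\in(\mathbb Z/2^u)^{N\times d}$ and $V\in\mathbb F_p^{N\times d}$, one can compute $\Phi(XY^T)V$ with probability at least $1-2^{-u}$. The algorithm has width $d^\gamma u^{O(1)}$, and uses $N^2u^{O(1)}/d^\varepsilon$ I/Os and $N^2d^{2\gamma}u^{O(1)}$ operations.*

*Proof.* Introduce an extra input $G\in\mathbb F_p^{N\times d}$. The desired matrix is the gradient with respect to $G$ of

$$F=\sum_{i,j}\Phi(XY^T)[i,j]\cdot(GV^T)[i,j].$$

Apply Theorem 3.1 to $(X,Y)$ over $\mathbb Z/2^u$, and to $(G,V)$ over $\mathbb F_p$, with the same tiles.

For each position $(i,j)$, apply Lemma 5.2 to the shares of $(XY^T)[i,j]$. Use the same masks at all positions. Since $N^2\le2^{2u}$, the good event holds at every position with probability at least $1-2^{-u}$. This event does not depend on $G$, and we assume it from now on.

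Using the polynomials $P_b$ for position $(i,j)$, define

$$R_{ij}(z)=\Phi\big(P_0(z),\dots,P_{u-1}(z)\big)\cdot\sum_H\chi_H(z)\,S^H(G,V)[i,j],$$

where $\chi_H$ refers to the set of coordinates of $H$. The value $R_{ij}(0)$ is the $(i,j)$ summand of $F$. The degree of $R_{ij}$ is at most $k/4+h<k$. By Lagrange interpolation, there are fixed coefficients $\lambda_s$ such that

$$F=\sum_{s=1}^k\lambda_s\sum_{i,j}R_{ij}(s).$$

Pass $s$ can compute $R_{ij}(s)$ from the masks and the two records of the tile containing $(i,j)$. For the first factor, this follows from Lemma 5.2. In the second factor, each share with $s\in H$ is multiplied by $\chi_H(s)=0$.

Each tile is one stage. It reads its two records and the masks, and writes the single field element $\sum R_{ij}(s)$, summed over its positions. Records are nonempty, so there are $O(N^2/d^\varepsilon)$ tiles in all. Thus $F$ is computed with $N^2u^{O(1)}/d^\varepsilon$ I/Os, width $d^\gamma u^{O(1)}$ and $N^2d^\gamma u^{O(1)}$ operations.

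Only ring operations are applied to values that depend on $G$. Lemma 2.1, applied at $G=0$, completes the proof. ∎

If we drop the time bound, the lemma applies to every function $\mathbb Z/2^u\to\mathbb F_p$ computable in space $u^{O(1)}$. Its multilinear extension can be evaluated in that space by summing over $\{0,1\}^u$. The I/O saving is therefore not specific to the exponential.

### 5.3 Computing the Softmax

*Proof of Theorem 5.1.* Multiply the inputs by $2^w$ to obtain integer matrices $\tilde Q,\tilde K,\tilde V$. Since $d\le N\le2^w$, the entries of $\tilde S=\tilde Q\tilde K^T$ have absolute value at most $2^{5w}$. Let $u=6w$, and fix a prime $p$ with $2^{u^2+u}<p<2^{u^2+u+1}$. We call Lemma 5.3 in dimension $d+1$ with parameter $\gamma/3$, using fresh masks for each call.

**Row maxima.** Let $\mu$ be an integer vector with entries of absolute value at most $2^{5w}$. The matrix with entries $\mu_i-\tilde S[i,j]$ equals

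$$[\mu\mid-\tilde Q]\,[\mathbf 1\mid\tilde K]^T.$$

Modulo $2^u$, the top bit of an entry is one exactly when $\tilde S[i,j]>\mu_i$. Take $\Phi$ to be this bit, and use an all-ones value matrix. One call then counts, in every row $i$, the scores above $\mu_i$. Binary search on all rows at once finds $\mu_i=\max_j\tilde S[i,j]$ in $O(w)$ calls.

**Weights.** Let $x_{ij}=\mu_i-\tilde S[i,j]\in[0,2^u)$. Row $i$ of the softmax is proportional to the weights $a_{ij}=\exp(-2^{-2w}x_{ij})$. For $0\le b<u$, choose an integer $c_b\in[0,2^u]$ within distance one of $2^u\exp(-2^{b-2w})$. Define

$$\Phi(z_0,\dots,z_{u-1})=\prod_{b=0}^{u-1}\big(2^u(1-z_b)+c_bz_b\big),\qquad\hat a_{ij}=2^{-u^2}\Phi(x_{ij}).$$

Both $a_{ij}$ and $\hat a_{ij}$ are products of $u$ factors in $[0,1]$, and corresponding factors differ by at most $2^{-u}$. Hence $|a_{ij}-\hat a_{ij}|\le u2^{-u}$. Both weights equal one at a row maximum.

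One more call computes $\Phi(x)\,[\tilde V\mid\mathbf 1]$ modulo $p$. Its entries are integers of absolute value at most $N2^{u^2+2w}<p/2$, so we recover them exactly. Dividing and rescaling gives attention with the weights $\hat a$ in place of $a$.

**Error.** Each row of $a$ sums to at least one. The normalized rows of $a$ and $\hat a$ therefore differ by at most $2Nu2^{-u}$ in $\ell_1$ norm. Each output entry has error at most

$$2Nu2^{-u}\cdot2^w\le2^{-w-1}.$$

Rounding the final quotient adds at most $2^{-w-1}$. The total failure probability is $O(w)\cdot2^{-6w}\le2^{-w}$.

**Cost.** Let $\varepsilon_0$ be the exponent given by Theorem 3.1 for $\gamma/3$. The algorithm has width $d^{\gamma/3}w^{O(1)}$, and uses $N^2w^{O(1)}/d^{\varepsilon_0}$ I/Os and $N^2d^{2\gamma/3}w^{O(1)}$ operations. It requires $k=w^{O(1)}\le d^{\varepsilon_0}$. This requirement and all the claimed bounds hold when $w\le d^\varepsilon$ for a sufficiently small $\varepsilon>0$. ∎

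## 6 Conclusion

The $\Omega(\min(N^2d^2/M,\,N^2))$ bound measures the cost of forming the scores, and attention can be computed without paying that cost. For long sequences and $d^{\Omega(1)}\le M\le d^{2+\varepsilon}$, we improve on the bound by a polynomial factor in $d$, both in exact arithmetic and in finite precision. With a small cache, this also separates attention from rectangular matrix multiplication.

We have not determined the optimal I/O complexity of attention. In particular, we do not know whether FlashAttention is optimal among all algorithms once $M$ is a sufficiently large power of $d$. It also remains open whether a better base identity can make score sharing useful at practical sizes.

## References

- **[AS23]** J. Alman and Z. Song. Fast attention requires bounded entries. NeurIPS, 2023.
- **[AV26]** J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.
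- **[AW15]** J. Alman and R. Williams. Probabilistic polynomials and Hamming nearest neighbors. FOCS, 2015.
- **[BCCG27]** R. Bentley, Y. Chen, R. Chowdhury and A. Gregory. Locality, parallelism, and sparsity in exact self-attention on multicores. arXiv:2612.47712.
- **[BGKL03]** L. Babai, A. Gál, P. Kimmel and S. Lokam. Communication complexity of simultaneous messages. SIAM J. Comput., 2003.
- **[BGW88]** M. Ben-Or, S. Goldwasser and A. Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. STOC, 1988.
- **[BS83]** W. Baur and V. Strassen. The complexity of partial derivatives. Theoret. Comput. Sci., 1983.
- **[CDI05]** R. Cramer, I. Damgård and Y. Ishai. Share conversion, pseudorandom secret-sharing and applications to secure computation. TCC, 2005.
- **[Cop82]** D. Coppersmith. Rapid multiplication of rectangular matrices. SIAM J. Comput., 1982.
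- **[DFE+22]** T. Dao, D. Fu, S. Ermon, A. Rudra and C. Ré. FlashAttention: Fast and memory-efficient exact attention with IO-awareness. NeurIPS, 2022.
- **[GCL26]** A. Givans, M. Crawshaw and M. Liu. FlashBoB: I/O-efficient exact backward-over-backward for softmax attention. arXiv:2609.24089.
- **[Gro94]** V. Grolmusz. The BNS lower bound for multi-party protocols is nearly optimal. Inform. and Comput., 1994.
- **[HK81]** J.-W. Hong and H. T. Kung. I/O complexity: The red-blue pebble game. STOC, 1981.
- **[ISN87]** M. Ito, A. Saito and T. Nishizeki. Secret sharing scheme realizing general access structure. Globecom, 1987.
- **[KL26]** S. R. Karingula and S. Lovett. A simplified proof of polynomial improvements for 3SUM and APSP. arXiv:2610.15663.
- **[LLS+24]** X. Li, Y. Liang, Z. Shi, Z. Song, S. Yue and J. Zhang. On fine-grained I/O complexity of attention backward passes. arXiv:2410.09397.
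- **[Pan78]** V. Pan. Strassen's algorithm is not optimal. FOCS, 1978.
- **[PSZ26]** P. A. Papp, A. Sobczyk and A. Zouzias. Approaching I/O-optimality for approximate attention. arXiv:2605.23751.
- **[Sch81]** A. Schönhage. Partial and total matrix multiplication. SIAM J. Comput., 1981.
- **[Sha79]** A. Shamir. How to share a secret. Commun. ACM, 1979.
- **[SY24]** B. Saha and C. Ye. The I/O complexity of attention, or how optimal is Flash Attention? arXiv:2402.07443.
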